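# ACCURATE LEAST SQUARES WITH GAUSSIAN, EXPONENTIAL AND OTHER TOTALLY POSITIVE KERNELS ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A least squares problem can be solved accurately for most right-hand sides, however large its condition number, once an accurate rank-revealing decomposition (RRD) of its matrix is available. We compute such decompositions for matrices whose minors have no product formulas. For $m\times n$ Gaussian kernel matrices and exponential matrices $[e^{x_iy_j}]$, with $m\ge n$ and arbitrary increasing real nodes, the cost is $O(mn(n+W+\log(1/\mathtt u)))$ operations in working precision. Here $\mathtt u$ is the unit roundoff and $W=\log(A_{11}A_{mn}/A_{1n}A_{m1})$. Barring overflow and underflow, the error is $\mathtt u$ times a polynomial in $m$, $W$ and $\log(1/\mathtt u)$. Neither bound depends on the separation of the nodes. More generally, we compute an accurate RRD of every collocation matrix of an analytic basis whose consecutive Wronskians are positive and can be evaluated accurately. The cost and the error constant are polynomial in the dimensions, in $\log(1/\mathtt u)$ and in a parameter that measures analyticity. Finally, let $f\not\equiv0$ be real analytic and integrable on $\mathbb R$. We prove that, in the traditional model of rounded arithmetic, least squares problems with matrices $[f(x_i-y_j)]$ can be solved accurately for all sizes and on all bounded intervals if and only if $f$ or $-f$ is a Pólya frequency function.

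**Key words.** least squares, rank-revealing decompositions, Gaussian kernel, exponential fitting, total positivity, Chebyshev systems, multiplicative perturbation theory

**AMS subject classifications.** 65F20, 65G50, 65D12, 15B48, 41A50

## 1. Introduction

Fitting data at points $x_1<\dots<x_m$ by a combination of functions $\varphi_1,\dots,\varphi_n$ leads to a least squares (LS) problem $\min_z\|b-Az\|_2$ with the collocation matrix $A=[\varphi_j(x_i)]$. For many common bases $\kappa_2(A)$ is so large that rounding the entries of $A$ already destroys the solution $z_0=A^\dagger b$.

Castro-González, Ceballos, Dopico and Molera [3] showed how to avoid this loss. Suppose that a *rank-revealing decomposition* (RRD) $A=XDY$, with $D$ diagonal and $X,Y$ well conditioned, has been computed accurately from the parameters that define $A$. Their algorithm then returns $\widehat z$ with

$$\|\widehat z-z_0\|_2\le\epsilon\,\|A^\dagger\|_2\|b\|_2,\tag{1.1}$$

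where $\epsilon$ is a modest multiple of the unit roundoff $\mathtt u$. For most $b$ this is a small relative error. An accurate RRD also yields an accurate singular value decomposition [7].

This leaves the question of which fitting problems have an accurately computable RRD. Polynomial and rational fitting are covered because Cauchy determinants are products of differences of the nodes [4]. No such formula is available for Gaussians $e^{-\theta^2(x-y_j)^2}$, for exponentials $e^{y_jx}$, or for powers $x^{y_j}$ with real exponents. We settle these cases and a general class that contains them.

**1. Gaussian and exponential matrices.** Let

$$A_{ij}=r_is_je^{x_iy_j},\qquad x_1<\dots<x_m,\quad y_1<\dots<y_n,\qquad W=(x_m-x_1)(y_n-y_1),\tag{1.2}$$

with real nonzero scalings $r_i,s_j$. All three bases above give matrices of this form. From the node differences and the first row and column of $A$, we compute an accurate RRD in $O(mn(n+W+\log(1/\mathtt u)))$ operations (Theorem 4.3). A second algorithm has quartic cost in the dimensions and logarithmic cost in $W$ (Corollary 5.4). In both, the error is $\mathtt u$ times a polynomial in $m$, $W$ and $\log(1/\mathtt u)$. Nodes may cluster arbitrarily, and the flat limit $\theta\to0$ of the Gaussian corresponds to $W\to0$.

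**2. Accurate Wronskians suffice.** Suppose that the basis is analytic, and that the Wronskians of consecutive basis functions are positive and can be evaluated accurately. Then every collocation matrix of the basis has an accurately computable RRD (Theorem 5.3). The cost and the error constant are polynomial in $m$, in $\log(1/\mathtt u)$, and in the size of the interval divided by a radius of analyticity. A problem about determinants in many variables is thereby reduced to evaluating functions of one variable.

**3. A characterization.** Let $f\not\equiv0$ be real analytic and integrable. In the traditional rounding model, (1.1) can be achieved for the matrices $[f(x_i-y_j)]$, for all sizes and uniformly over nodes in any bounded interval, exactly when $f(x-y)$ or its negative is a totally nonnegative kernel (Theorem 6.3). The inverse quadratic $1/(1+t^2)$ therefore admits no such algorithm. Neither does the Gaussian with scattered data points and centers in the plane (Corollary 6.4).

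The closest earlier work concerns totally nonnegative matrices. Koev [16, 17] showed that their bidiagonal decomposition [13] can be updated without subtractions, and that it yields accurate products, QR factorizations and singular values. Marco and Martínez [20] applied this to LS fitting in the Bernstein basis. These methods need an accurate bidiagonal decomposition as input. Such decompositions are known for generalized Vandermonde matrices with integer exponents and for other polynomial bases, through Schur polynomials [8, 9] (see also [11]), and for Wronskian matrices of exponentials [19]. The survey [6] lists further classes.

For Gaussians, the methods of [10, 12] expand the kernel in a series to remove the ill conditioning due to small $\theta$, in one or several variables. Section 4 starts from the same Taylor series as [12]. We know of no earlier working-precision algorithm for the whole class (1.2) with proved error bounds independent of the separation of the nodes.

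Our updating operations and the reduction to bidiagonal form are Koev's. We derive them briefly because we need to follow their rounding errors. Two further ingredients are needed. Lemma 3.1 shows that these rounding errors are multiplicative perturbations, which connects them with the theory of [3]. Lemma 5.1 factors the transfer matrix of a Chebyshev system across a short interval, using only well conditioned determinants. Our impossibility proofs adapt an argument of Demmel, Dumitriu and Holtz [5].

Section 2 collects preliminaries, and Section 3 obtains RRDs of totally positive matrices. Sections 4, 5 and 6 prove the three results in turn. Section 7 discusses their limits.

## 2. Preliminaries and basic concepts

Matrices are real, $m\ge n$ in all LS problems, and $e_j$ is the $j$th unit vector. Each arithmetic operation or elementary function is computed with relative error at most $\mathtt u$. As in [3], overflow and underflow are excluded. We put $q=\lceil\log_2(1/\mathtt u)\rceil$.

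Constants in $O(\cdot)$ are absolute, and $\operatorname{poly}(\cdot)$ denotes a polynomial with absolute coefficients and degree. An error bound is asserted only when it is smaller than a suitable absolute constant.

**DEFINITION 2.1** ([3, 7]). *Let $A\in\mathbb R^{m\times n}$ have rank $n$. Computed factors $\widehat X,\widehat D,\widehat Y$ form an RRD of $A$ with error $\varepsilon$ and conditioning $\kappa$ if there is an exact factorization $A=XDY$, with $D$ diagonal of order $n$, such that $\kappa_2(X),\kappa_2(Y)\le\kappa$ and*

$$\|\widehat X-X\|_2\le\varepsilon\|X\|_2,\qquad\|\widehat Y-Y\|_2\le\varepsilon\|Y\|_2,\qquad|\widehat D-D|\le\varepsilon|D|.$$

The next statement follows from Theorem 5.2(b) and Corollary 3.3 of [3], combined as in Section 4 of that paper.

**THEOREM 2.2** ([3]). *Given such an RRD, Algorithm 5.1 of [3] solves the LS problem in $O(mn^2)$ operations, and (1.1) holds with $\epsilon=O(\kappa(\varepsilon+mn^3\mathtt u))$.*

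A matrix is *totally nonnegative* (TN) if all its minors are nonnegative, and *totally positive* (TP) if they are all positive. An *initial minor* uses consecutive rows and consecutive columns, and includes the first row or the first column. A matrix with positive initial minors is TP [13].

For TN matrices we write $B\approx_\eta A$ if every minor of $B$ lies between $e^{-\eta}$ and $e^{\eta}$ times the corresponding minor of $A$. These errors add along a chain of approximations. By the Cauchy–Binet formula they also add in a product of TN matrices.

**LEMMA 2.3** (cf. [16]). *Let $A$ be a product of nonnegative, possibly rectangular, bidiagonal matrices, and let $a$ be one entry of one factor. Every minor of $A$ has the form $\alpha+\beta a$, with $\alpha,\beta\ge0$ independent of $a$. Hence replacing $a$ by $ae^{\delta}$ gives a matrix $B\approx_{|\delta|}A$.*

*Proof.* A nonzero minor of a bidiagonal matrix is a product of distinct entries. Apply the Cauchy–Binet formula. □

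Put $U_j(a)=I+ae_je_{j+1}^T$ and $L_j(a)=U_j(a)^T$. Factors $U_i,U_j$ commute when $|i-j|\ge2$. For $h,k\ge0$ and $a>0$ we have the well-known identity (see [1])

$$U_j(h)U_{j+1}(k)U_j(a)=U_{j+1}\Big(\frac{ak}{h+a}\Big)\,U_j(h+a)\,U_{j+1}\Big(\frac{hk}{h+a}\Big).\tag{2.1}$$

A *lower block at $j$* is a matrix that equals the identity except in rows and columns $j,j+1$, where it is nonnegative and lower triangular with positive diagonal. It moves past $U_j$ by the identity

$$\begin{bmatrix}1&h\\0&1\end{bmatrix}\begin{bmatrix}\alpha&0\\\beta&\gamma\end{bmatrix}=\begin{bmatrix}\alpha'&0\\\beta&\alpha\gamma/\alpha'\end{bmatrix}\begin{bmatrix}1&h\gamma/\alpha'\\0&1\end{bmatrix},\qquad\alpha'=\alpha+h\beta.\tag{2.2}$$

It moves past $U_{j\pm1}(h)$ by rescaling $h$, and it commutes with every other $U_i$.

We call these rules, the rule $U_j(h)U_j(a)=U_j(h+a)$, and their transposes *local moves*. They contain no subtractions. A rounded local move is therefore an exact move followed by $O(1)$ relative changes of size $O(\mathtt u)$ in entries of the factors.

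A *staircase form* of an $m\times n$ matrix, of any shape, is a representation

$$A(i,:)=c_i\,e_1^TH_iH_{i-1}\cdots H_1,\qquad H_i=U_1(h_{i1})\cdots U_{n-1}(h_{i,n-1}),\tag{2.3}$$

with $c_i>0$ and $h_{ij}\ge0$. With the bidiagonal matrix $S=[e_1\ \ I_n]^T$, it reads

$$A=\operatorname{diag}(c_i)\,[I_m\ \ 0]\,(I_{m-1}\oplus SH_m)\cdots(I_1\oplus SH_2)(SH_1).$$

So Lemma 2.3 applies to each parameter, also when a further bidiagonal factor is inserted between two of the $H_i$.

A *triangular form* of a unit upper triangular matrix $T$ is a representation

$$T=G_{n-1}\cdots G_1,\qquad G_i=U_i(h_{ii})\cdots U_{n-1}(h_{i,n-1}).$$

Its minors $\Delta_{k,l}=\det T(1:k,\,l+1:l+k)$ equal $\prod_{i\le k}\prod_{j=i}^{i+l-1}h_{ij}$ [13, 16]. With $\Delta_{0,l}=1$, this gives

$$h_{k,k+l-1}=\frac{\Delta_{k,l}\,\Delta_{k-1,l-1}}{\Delta_{k-1,l}\,\Delta_{k,l-1}}.\tag{2.4}$$

Positive minors $\Delta_{k,l}$ determine the entries of $T$ one after another. Thus (2.4) gives a triangular form of any unit upper triangular matrix for which they are positive.

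The staircase form is a reparametrization of the bidiagonal decomposition of [13], as the next lemma shows.

**LEMMA 2.4.** *Let $m\ge n$, let $A$ have the form (2.3), and put $\pi_{ij}=c_ih_{i1}\cdots h_{i,j-1}$. The initial minor of $A$ with lower right corner $(i,j)$ equals $\pi_{ij}\pi_{i-1,j-1}\cdots$, where the product stops at the first row or column. If $A$ is TP, then*

$$A=F_1\cdots F_n\begin{bmatrix}D\\0\end{bmatrix}G_{n-1}\cdots G_1,\tag{2.5}$$

*where $D=\operatorname{diag}(\pi_{jj})$, the $G_i$ are as above, and $F_j=L_{m-1}(\pi_{mj}/\pi_{m-1,j})\cdots L_j(\pi_{j+1,j}/\pi_{jj})$.*

*Proof.* Assume first that all $h_{ij}>0$. For $i\ge j$ put $a_{ij}=\pi_{ij}e_j^TH_i\cdots H_1$, and put $a_{i,n+1}=0$. Since $e_j^TH_i=e_j^T+h_{ij}e_{j+1}^TH_i$ for $j<n$, we have

$$a_{ij}=(\pi_{ij}/\pi_{i-1,j})\,a_{i-1,j}+a_{i,j+1}\qquad(i>j).$$

This is elimination between adjacent rows, with the multipliers of $F_j$. The rows that remain are $a_{jj}=\pi_{jj}e_j^TG_{n-1}\cdots G_1$, which proves (2.5).

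The elimination gives the initial minors with $i\ge j$, and the formula for $\Delta_{k,l}$ gives the others. By continuity these formulas hold for $h_{ij}\ge0$. They force all $h_{ij}>0$ when $A$ is TP. □

**LEMMA 2.5** (cf. [16, 17]). *Let $a\ge0$. The following updates can be made by local moves.*

(a) *A staircase form can be multiplied on the right by $U_j(a)$ in $O(\min(m,n))$ operations.*

(b) *A staircase form can be multiplied on the right by a lower block in $O(m)$ operations. This includes multiplication by $L_j(a)$ and positive scaling of a column.*

(c) *A triangular form can be multiplied on either side by $U_j(a)$ in $O(n)$ operations. Multiplication on the left changes only $G_j$ and $G_{j+1}$.*

*An update that takes $N$ rounded operations represents a matrix that is $\approx_{O(N\mathtt u)}$ the exact result. In addition, one can delete the last column of a staircase form, or add a new first row $e_1^T$, without error.*

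*Proof.* (a) For $j<n-1$, identity (2.1) gives $H_1U_j(a)=U_{j+1}(a')H_1'$, and $e_1^TU_{j+1}(a')=e_1^T$. Pass $U_{j+1}(a')$ through $H_2$, and continue. The process stops when the parameter is zero, when the rows are exhausted, or when the index is $n-1$, in which case the factor is absorbed.

(b) For a lower block $Z$, local moves give $H_iZ=Z'H_i'$ with $Z'$ a lower block. Since $e_1^TZ'=Z'_{11}e_1^T$, we multiply $c_i$ by $Z'_{11}$ and pass $Z'$ on to $H_{i+1}$.

(c) On the right, proceed as in (a). On the left, $U_j(a)$ commutes with $G_{n-1},\dots,G_{j+2}$, and $U_j(a)G_{j+1}$ has the same pattern as $G_j$. Pass the factors of $G_j$ through this product one at a time. The factors that emerge on its left form the new $G_{j+1}$.

The error bound follows from Lemma 2.3. To delete the last column, drop every $U_{n-1}$. To add a first row, insert $H=I$ and $c=1$. □

## 3. Multiplicative perturbation results for totally positive matrices

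Koev [16] proved that a small relative change in a bidiagonal factor changes the singular values by small relative amounts. LS problems require the following stronger statement.

**LEMMA 3.1.** *In Lemma 2.3, let $A$ be $m\times n$ of rank $n$. Then*

$$B=(I+E)A(I+F),\qquad\|E\|_2,\ \|F\|_2\le e^{3n|\delta|}-1.$$

*Proof.* The matrix $a\,\partial A/\partial a$ has rank at most one, so we write it as $vw^T$. For $t\ge0$, each minor of $A_t=A+tvw^T$ lies between zero and $1+t$ times that of $A$. For $s>0$, the determinant $\det(s^2I+A_t^TA_t)$ is a positive combination of squared minors. Hence

$$(1+t)^2\ge\frac{\det(s^2I+A_t^TA_t)}{\det(s^2I+A^TA)}=(1+t\beta)^2+t^2s^2PQ,$$

where

$$\beta=v^TA(s^2I+A^TA)^{-1}w,\qquad P=v^T(s^2I+AA^T)^{-1}v,\qquad Q=w^T(s^2I+A^TA)^{-1}w.$$

The equality is the determinant formula for a rank-two update of $\left[\begin{smallmatrix}sI&A\\-A^T&sI\end{smallmatrix}\right]$. Letting $t\to\infty$ gives $s^2PQ\le1$.

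Work in bases of singular vectors of $A$, chosen so that $v_i=0$ for $i>n+1$, and put $\sigma_{n+1}=0$. Taking $s=\max(\sigma_i,\sigma_j)$ gives

$$|v_iw_j|\le2\max(\sigma_i,\sigma_j).$$

Divide the entries of $vw^T$ with $i\ge j$ by $\sigma_j$, and those with $i<j$ by $\sigma_i$. This yields $vw^T=E_0A+AF_0$ with $\|E_0\|_F^2+\|F_0\|_F^2\le4n(n+1)\le9n^2$.

Let $A(\tau)$ be the product with parameter $ae^\tau$. It has rank $n$ for every $\tau$, so the argument above gives

$$A'(\tau)=E_0(\tau)A(\tau)+A(\tau)F_0(\tau).$$

Choose the solution $(E_0,F_0)$ of least Frobenius norm. It is continuous in $\tau$, because the map $(E_0,F_0)\mapsto E_0A(\tau)+A(\tau)F_0$ is onto. Then $A(\tau)=S_1(\tau)AS_2(\tau)$, where $S_1'=E_0S_1$, $S_2'=S_2F_0$ and $S_1(0)=I$, $S_2(0)=I$. Gronwall's inequality gives the bound. □

**THEOREM 3.2.** *Let $A\in\mathbb R^{m\times n}$ be TP, with $m\ge n$. Given a staircase form of a matrix $\widehat A\approx_\eta A$, one can compute in $O(mn^2)$ operations an RRD of $A$ with error $O(mn^2\eta+mn^3\mathtt u)$ and conditioning $2n^{3/2}$.*

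*Proof.* By Lemma 2.4, each $\pi_{ij}$ is an initial minor or a quotient of two initial minors. We therefore obtain the $mn$ parameters of (2.5) with relative errors $O(\eta+n\mathtt u)$. We now apply Koev's reduction [16]. For $j=1,\dots,n$, perform two sweeps.

*Left sweep.* Remove the factors of $F_j$, starting from the left. With $r=\sqrt{1+a^2}$, the factor $L_i(a)$ equals a plane rotation times the upper block $\left[\begin{smallmatrix}r&a/r\\0&1/r\end{smallmatrix}\right]$. Set the rotation aside. Move the block through the remaining lower factors, which takes $O(n)$ local moves.

If $i\ge n$, the block is absorbed by the middle factor. Otherwise it rescales two entries of $D$ and leaves a factor $U_i$, which is absorbed by Lemma 2.5(c). Since $i\ge j$, the matrices $G_1,\dots,G_{j-1}$ are unchanged.

*Right sweep.* Remove the factors $U_{n-1},\dots,U_{j+1}$ of $G_j$ by the transposed procedure, at a cost of $O(m)$ each. They commute with $G_{j-1},\dots,G_1$, because each such $G_l$ has already been reduced to a single factor $U_l$. The new lower factors have indices greater than $j$, so $F_1,\dots,F_j$ do not reappear.

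At the end an upper bidiagonal matrix $B$ remains. The reduction makes $O(mn^2)$ relative changes of size $O(\mathtt u)$ in entries of bidiagonal factors. Lemma 3.1 applies to each of them and to the $mn$ initial errors. Orthogonal transformations preserve the norms of multiplicative perturbations. Hence

$$(I+E)A(I+F)=Q_1\begin{bmatrix}B\\0\end{bmatrix}Q_2,\qquad\|E\|_2,\|F\|_2=O(mn^2\eta+mn^3\mathtt u).$$

Here $Q_1,Q_2$ are products of exact rotations whose entries we know with errors $O(\mathtt u)$.

Next factor $B=X_BD_BY_B$ by Gaussian elimination with complete pivoting, as is done for acyclic matrices in [7]. The bipartite graph of $B$ is a path, and each elimination step leaves a union of paths. Every new entry fills a zero position, so there is no cancellation and the factors have entrywise relative errors $O(n\mathtt u)$.

Up to a permutation, $X_B$ is unit triangular with at most one off-diagonal entry per column, of modulus at most $1+O(n\mathtt u)$. The entries of its inverse are products of these entries. So $\kappa_2(X_B)\le\sqrt2\,n^{3/2}(1+O(n^2\mathtt u))$, and the same bound holds for $Y_B$.

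Finally put

$$X=(I+E)^{-1}Q_1\begin{bmatrix}X_B\\0\end{bmatrix},\qquad Y=Y_BQ_2(I+F)^{-1}.$$

Then $A=XD_BY$. Applying the stored rotations to the computed $X_B$ and $Y_B$ costs $O(mn^2)$ operations. It gives $X$ and $Y$ within the stated error, by the standard analysis of rotations [14, Chapter 19]. □

## 4. Gaussian and exponential matrices

Consider (1.2), and put $\xi_i=x_i-x_1$ and $\zeta_j=y_j-y_1$. Then

$$A_{ij}=\frac{A_{i1}A_{1j}}{A_{11}}\,e^{\xi_i\zeta_j}.\tag{4.1}$$

Our input consists of the first row and column of $A$ and the differences $x_i-x_l$ and $y_j-y_l$, all with relative errors $O(\mathtt u)$. A larger relative error $\delta$ in the first row and column is a diagonal multiplicative perturbation. It adds $O(\delta)$ to the error of the RRD.

The Gaussian matrix $[e^{-\theta^2(t_i-y_j)^2}]$ is the case $x_i=2\theta^2t_i$, with differences computed as $2\theta^2(t_i-t_l)$. The matrix $[t_i^{y_j}]$, with $t_i>0$, is the case $x_i=\log t_i$. For $i>l$ its differences are the values of the function $\log(1+s)$ at $s=(t_i-t_l)/t_l$. Row scalings account for arbitrary positive weights in the LS problem.

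We first show that a short Taylor expansion approximates all minors to high relative accuracy, however small they are.

**LEMMA 4.1.** *Let $K=n+\lceil\max(n,90W,q)\rceil$. Then*

$$\Big[\sum_{k=0}^{K-1}\xi_i^k\zeta_j^k/k!\Big]\approx_{2\mathtt u}\big[e^{\xi_i\zeta_j}\big].$$

*Proof.* Fix a minor of order $k\le n$, and let $\xi,\zeta$ denote its nodes. By the Cauchy–Binet formula, the minor is the product of two Vandermonde determinants and the sum $\sum_\lambda t_\lambda$, where

$$t_\lambda=\frac{s_\lambda(\xi)s_\lambda(\zeta)}{\prod_{i=1}^k(\lambda_i+k-i)!}\ge0.$$

Here $\lambda$ runs over partitions with at most $k$ parts, and $s_\lambda$ is the Schur polynomial [18]. Truncation omits only terms with $d:=\lambda_1>K-n$.

For such a term put $\mu=(\lambda_2,\dots,\lambda_k,0)$. Pieri's rule gives

$$s_\lambda(\xi)\le s_{(d)}(\xi)s_\mu(\xi)\le\binom{k+d-1}{d}(x_m-x_1)^ds_\mu(\xi),$$

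and similarly for $\zeta$. The denominator of $t_\mu$ divided by that of $t_\lambda$ is

$$\frac{\prod_{i=2}^k(\lambda_i+k-i+1)}{(d+k-1)!}\le\frac1{d!}.$$

Since $d\ge k$, the binomial coefficient is at most $4^d$. Thus $t_\lambda\le(16eW/d)^dt_\mu\le2^{-d}t_\mu$. The pair $(d,\mu)$ determines $\lambda$. The omitted fraction of the sum is therefore at most $\sum_{d>q}2^{-d}\le\mathtt u$. □

**ALGORITHM 4.2.** (RRD of a Gaussian or exponential matrix)

- **Step 1.** Set up the $m\times K$ staircase form with $c_i=1$ and $h_{ij}=(x_i-x_{\max(i-j,1)})/j$.
- **Step 2.** For $l=1,\dots,n$ and $j=K-1,K-2,\dots,l$, multiply on the right by $L_j(\zeta_l)$. Then keep only the first $n$ columns.
- **Step 3.** For $l=n-1,\dots,1$ and $j=l+1,\dots,n$, scale column $j$ by $y_j-y_{j-l}$ and then multiply on the right by $U_{j-1}(1)$.
- **Step 4.** Scale rows and columns by the absolute values of the factors in (4.1).
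- **Step 5.** Compute an RRD by Theorem 3.2, and restore the signs in $\widehat X$ and $\widehat Y$.

Steps 2–4 act on the staircase form through Lemma 2.5. The entries of the intermediate matrices are never formed.

**THEOREM 4.3.** *For every matrix (1.2) with $m\ge n$, given by the input described above, Algorithm 4.2 takes $O(mnK)$ operations, where $K=O(n+W+q)$. It computes an RRD with error $O(m^2n^3K\mathtt u)$ and conditioning $2n^{3/2}$. Consequently the LS problem can be solved at the same cost, and (1.1) holds with $\epsilon=O(m^2n^{9/2}K\mathtt u)$.*

*Proof.* We first follow the algorithm in exact arithmetic. Put $\xi_l=0$ for $l\le1$, and let $p_i(z)$ be the row vector of length $K$ with entries

$$p_i(z)_{j+1}=\frac1{j!}\prod_{l=0}^{j-1}(z-\xi_{i-l}),\qquad0\le j<K.$$

These entries satisfy $p_{i-1}(z)_{j+1}=p_i(z)_{j+1}+h_{ij}\,p_{i-1}(z)_j$, which says that $p_i(z)H_i=p_{i-1}(z)$. Since $p_i(\xi_i)=e_1^T$, row $i$ of the matrix in Step 1 is $p_0(\xi_i)=(\xi_i^j/j!)_j$. This is the coefficient vector of the Taylor polynomial of $e^{\xi_iz}$.

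Step 2 is repeated synthetic division. It leaves in column $j$ the divided difference of this polynomial at $\zeta_1,\dots,\zeta_j$. Step 3 runs the divided difference table backwards and produces the values at $\zeta_1,\dots,\zeta_n$. These are the factorizations underlying [2]. So after Step 3 we have the truncated matrix of Lemma 4.1.

Steps 1–4 use $O(nK)$ updates, each of cost $O(m)$. By Lemmas 2.3, 2.5 and 4.1, the computed form represents a matrix $\widehat A\approx_\eta|A|$ with $\eta=O(mnK\mathtt u)$. The matrix $|A|$ is TP, by the expansion in the proof of Lemma 4.1. Theorems 3.2 and 2.2 complete the proof. □

Note that $W=\log(A_{11}A_{mn}/A_{1n}A_{m1})$. So $W$ is bounded in terms of the exponent range whenever the entries of $A$ are representable. For a fixed floating point format, the cost is then $O(mn^2)$, as in [3].

## 5. Collocation matrices of Chebyshev systems

### 5.1. Transfer matrices

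Let $\varphi_1,\dots,\varphi_n$ be analytic on an interval. Write $\operatorname{Wr}$ for the Wronskian, put $\omega_0=1$, and assume that $\omega_k=\operatorname{Wr}(\varphi_1,\dots,\varphi_k)>0$ for all $k$. We use the classical representation of such a system by weights [15, 21]:

$$w_k=\frac{\omega_{k-1}\omega_{k+1}}{\omega_k^2}\quad(1\le k<n),\qquad N(t)=\sum_kw_k(t)\,e_ke_{k+1}^T.$$

Define $M(t)$ as follows. Its first row is $(\varphi_j/\varphi_1)_j$. Each further row is the derivative of the preceding row, divided by the entry that falls on the diagonal. These are triangular row operations on a Wronskian matrix. By induction the divisors are the $w_k$. Thus $M$ is unit upper triangular, $M'=NM$, and

$$\det M(1:k,\,l+1:l+k)=\frac{\operatorname{Wr}(\varphi_{l+1},\dots,\varphi_{l+k})}{\operatorname{Wr}(\varphi_1,\dots,\varphi_k)}.\tag{5.1}$$

Let the *transfer matrix* $T(t,s)$ solve $\partial_tT=N(t)T$ with $T(s,s)=I$. The collocation matrix $A=[\varphi_j(x_i)]$ then satisfies

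$$A(i,:)=\varphi_1(x_i)\,e_1^T\,T(x_i,x_{i-1})\cdots T(x_2,x_1)\,M(x_1).\tag{5.2}$$

We need two positivity facts. First, each compound matrix of $T$ solves a strictly triangular differential system whose nonzero coefficients are weights. For $t\ge s$, every minor of $T(t,s)$ is therefore a sum of iterated integrals of products of at most $n^2$ weights. Hence

$$\text{relative changes }O(\delta)\text{ in the weights on }[s,t]\text{ give a matrix }\approx_{O(n^2\delta)}T(t,s).\tag{5.3}$$

Second, for $t_1<\dots<t_k$,

$$\det[\varphi_j(t_i)]_{i,j\le k}=\prod_{i=1}^k\varphi_1(t_i)\int\prod_{l=1}^{k-1}\prod_{i=1}^{k-l}w_l(t_{l,i})\,dt_{l,i}>0.\tag{5.4}$$

The integral is over $t_{l-1,i}<t_{l,i}<t_{l-1,i+1}$, with $t_{0,i}=t_i$. To obtain it, divide each row by its first entry, subtract adjacent rows, write the differences as integrals, and use induction.

### 5.2. Factoring a short transfer matrix

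Call a positive function $w$ *$\rho$-regular at $s$* if it extends analytically to the complex disk $|z-s|\le\rho$ and satisfies $|w(z)/w(s)-1|\le1/2$ there.

**LEMMA 5.1.** *There is an absolute constant $C$ with the following property. Let $|s|\le R$ and $0<\rho\le R$. Suppose that the weights are $\rho$-regular at $s$ and can be evaluated on $[s-\rho,s+\rho]$ with relative error $O(\delta)$, where $\delta\ge\mathtt u$. Let $0<\ell\le\rho/(Cn^2)$ be known with relative error $O(\mathtt u)$. Then one can compute a triangular form of a matrix*

$$\widehat T\approx_\eta T(s+\ell,s),\qquad\eta=\delta\operatorname{poly}(n,q,R/\rho),$$

*using $O(n^3q^2)$ operations and the values of the weights at $O(q)$ points.*

*Proof.* Put $r=20\rho/(Cn)$, $h=\ell/r\le1/(20n)$ and $v_k(\tau)=w_k(s+r\tau)/w_k(s)$. The transfer matrix of the weights $v_k$ over $[0,h]$ is diagonally similar to $T(s+\ell,s)$. Passing to the latter multiplies the parameter of each $U_j$ by $rw_j(s)$. So it suffices to treat the $v_k$. For polynomials we use the submultiplicative norm $\|\sum a_i\tau^i\|=\sum4^i|a_i|$.

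*Step 1: polynomial weights.* Interpolate $v_k-1$ at $d+1$ Chebyshev points of $[-16,16]$, where $d=\lceil\log_2(1/\delta)\rceil\le q$. By Schwarz's lemma, $|v_k-1|=O(1/(Cn))$ on the Bernstein ellipse with parameter $4$. The $i$th Chebyshev coefficient of the interpolant is therefore $O(4^{-i}/(Cn))$, and the interpolation error on $[-16,16]$ is $O(4^{-d})$ [23, Chapters 4 and 8].

Errors in the samples, in the sample points and in the arithmetic change each coefficient by at most $\delta'=\delta\operatorname{poly}(q,R/\rho)$. The $i$th Chebyshev polynomial in the variable $\tau/16$ has norm at most $((1+\sqrt{17})/4)^i\le2^{i/2}$. Converting to monomials thus gives polynomials $\widetilde v_k$ with

$$\|\widetilde v_k-1\|=O\big(1/(Cn)+2^{d/2}\delta'\big)\le\frac1{100n}.$$

The last inequality holds for large $C$ because $2^{d/2}\delta=O(\delta^{1/2})$, and our convention on error bounds makes $\delta$ smaller than the required inverse polynomial.

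The same estimate bounds the sum of the norms of the terms in the conversion, so its rounding errors are $\mathtt u\operatorname{poly}(q)$. On the real interval $[0,h]$ we therefore have $|\widetilde v_k-v_k|\le\delta\operatorname{poly}(q,R/\rho)$. By (5.3), we may replace $v_k$ by $\widetilde v_k$. Let $\widetilde T(\tau)$ be the resulting transfer matrix from $0$ to $\tau$.

*Step 2: removing the small factors.* Entry $j+1$ of the first row of $\widetilde T(\tau)$ is a $j$-fold iterated integral of the weights. Write it as $\tau^jg_j(\tau)/j!$. The polynomial $g_j$ is obtained from $1$ by $j$ multiplications by weights, alternating with maps of the form

$$g\mapsto(i+1)\,\tau^{-i-1}\int_0^\tau\sigma^ig(\sigma)\,d\sigma.$$

Each such map fixes $1$ and has norm $1$. Hence $\|g_j-1\|\le e^{1/100}-1<1/50$.

For $0\le l<n$, define a matrix $\Gamma^{(l)}$ by

$$\Gamma^{(l)}_{ab}=\text{coefficient of }\sigma^a\text{ in }(h+\sigma)^bg_{l+b}(h+\sigma),\qquad0\le a,b<n-l.$$

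Let $D_{k,l}$ be its leading principal minor of order $k$. Apply (5.1) to the first row of $\widetilde T$, and take the common factor $\tau^l$ out of the Wronskian. The minors of $\widetilde T(h)$ are then

$$\Delta_{k,l}=h^{kl}\,\frac{D_{k,l}}{D_{k,0}}\prod_{b=0}^{k-1}\frac{b!}{(l+b)!}.$$

Let $\gamma_{k,l}=D_{k,l}/D_{k-1,l}$ be the $k$th pivot of $\Gamma^{(l)}$. Step 3 shows that these pivots are positive. By (2.4), the parameters of the triangular form are

$$h_{k,k+l-1}=\frac h{k+l-1}\cdot\frac{\gamma_{k,l}}{\gamma_{k,l-1}}.\tag{5.5}$$

*Step 3: the pivots are well conditioned.* Column $b$ of $\Gamma^{(l)}$ lists coefficients of $\sigma^b(1+h/\sigma)^bg_{l+b}(h+\sigma)$. The norm $\sum2^{|i|}|a_i|$ on Laurent polynomials is submultiplicative, so

$$\sum_a2^{|a-b|}\,\big|(\Gamma^{(l)}-I)_{ab}\big|\le(1+2h)^n\Big(1+\frac1{50}\Big)-1<\frac14.\tag{5.6}$$

These estimates remain valid when all coefficients are replaced by their absolute values. Hence the $\Gamma^{(l)}$ are computed with errors $\mathtt u\operatorname{poly}(n,q)$ in the 1-norm. Discarding the entries with $|a-b|>q$ adds at most $\mathtt u$.

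By (5.6) the matrices are diagonally dominant by columns, so elimination without pivoting is backward stable [14, Chapter 9]. Also, $1/\gamma_{k,l}$ is a diagonal entry of the inverse of a matrix within $1/4$ of $I$ in the 1-norm. It therefore lies in $[2/3,4/3]$ and is computed with relative error $\mathtt u\operatorname{poly}(n,q)$. Formula (5.5) and Lemma 2.3 give the asserted accuracy.

The $g_j$ have degree at most $nq$ and cost $O(n^3q^2)$ operations in total. Their first $n$ Taylor coefficients at $h$, and the successive multiplications by $h+\sigma$, cost $O(n^3q)$. The banded eliminations cost $O(n^2q^2)$. □

### 5.3. Algorithm and error analysis

**ALGORITHM 5.2.** (RRD of a collocation matrix)

- **Step 1.** Divide $[x_1,x_m]$ into panels of length at most $\rho/(Cn^2)$, with every $x_i$ an endpoint. Start with the $1\times n$ staircase form $e_1^T$.
- **Step 2.** Visit the panels $[s,s']$ from right to left. Compute a triangular form of $T(s',s)$ by Lemma 5.1, and multiply the staircase form on the right by its factors. If $s$ is a node, add a new first row $e_1^T$.
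- **Step 3.** Scale row $i$ by $\varphi_1(x_i)$, for each $i$.
- **Step 4.** Compute the triangular form of $M(x_1)$ from (5.1) and (2.4), and multiply on the right by its factors.
- **Step 5.** Compute an RRD by Theorem 3.2.

**THEOREM 5.3.** *Let $[a,b]\subseteq[-R,R]$, $0<\rho\le R$ and $\delta\ge\mathtt u$. Assume that $\omega_1,\dots,\omega_n$ are positive on $[a-\rho,b+\rho]$ and can be evaluated there with relative error $\delta$. Assume that the weights are $\rho$-regular at each point of $[a,b]$. Let $a\le x_1<\dots<x_m\le b$, with $m\ge n$, and put $P=m+n^2R/\rho$.*

(a) *Steps 1–3 yield all minors $\det A(i-k+1:i,\,1:k)$ with relative error $\delta\operatorname{poly}(m,q,R/\rho)$.*

(b) *Assume also that all Wronskians $\operatorname{Wr}(\varphi_{l+1},\dots,\varphi_{l+k})$ are positive on $[a,b]$ and can be evaluated with relative error $\delta$. Then Algorithm 5.2 computes an RRD of $A$ with error $\delta\operatorname{poly}(m,q,R/\rho)$ and conditioning $2n^{3/2}$. Hence (1.1) holds with $\epsilon=\delta\operatorname{poly}(m,q,R/\rho)$.*

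*In both cases the cost is $O(Pn^3q^2)$ operations, plus the evaluation of the Wronskians at $O(Pq)$ points.*

*Proof.* There are $O(P)$ panels. Each requires one application of Lemma 5.1 and $O(n^2)$ updates of cost $O(n)$. This gives the operation count.

All factors are TN, so their errors in the sense of $\approx$ add. By (5.2) and Lemma 2.5, Steps 1–3 produce a staircase form of a matrix $\approx_\eta AM(x_1)^{-1}$, with $\eta=\delta\operatorname{poly}(m,q,R/\rho)$. Multiplication on the right by a unit upper triangular matrix preserves the minors in (a). Lemma 2.4 expresses them as products of the computed parameters, which proves (a).

Under the hypotheses of (b), the parameters of $M(x_1)$ are positive and are computed with relative error $O(\delta)$. So Step 4 gives $\widehat A\approx_\eta A$, after enlarging the polynomial in $\eta$. Formula (5.4), applied to each system $\varphi_{l+1},\dots,\varphi_n$, shows that all initial minors of $A$ are positive. Thus $A$ is TP, and Theorems 3.2 and 2.2 apply. □

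For exponentials, long intervals can be crossed by repeated doubling.

**COROLLARY 5.4.** *With the input of Section 4, an RRD of (1.2) with error $\mathtt u\operatorname{poly}(m,q,W)$ and conditioning $2n^{3/2}$ can be computed in $O(mn^3(q^2+\log(2+W)))$ operations.*

*Proof.* We may assume $n\ge2$. Take $\varphi_j(t)=e^{\zeta_jt}$ and the nodes $\xi_i$. The Wronskians are products of differences of the $y_j$ and of exponentials. In particular $w_j(t)=w_j(0)e^{(y_{j+1}-y_j)t}$, which is $\rho$-regular for $\rho=1/(3\zeta_n)$. The matrix $T(s+t,s)$ is diagonally similar to $T(t,0)$. Its triangular form is obtained by multiplying the parameter of each $U_j$ by $e^{(y_{j+1}-y_j)s}$.

For each gap $g=x_{i+1}-x_i$, compute $T(2^{-\nu}g,0)$ by Lemma 5.1 with $s=0$ and $R=\rho$. We can take $2^\nu=O(n^2(1+W))$. Then apply $T(2t,0)=T(2t,t)T(t,0)$ a total of $\nu$ times.

By Lemma 2.5(c), a doubling costs $O(n^3)$ operations. It changes an error $\eta$ into at most $2\eta+O(n^3(1+W)\mathtt u)$. The final error is therefore $\mathtt u\operatorname{poly}(n,q,W)$.

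Shift the result to $T(\xi_{i+1},\xi_i)$ and assemble (5.2) as in Algorithm 5.2. Finish with Steps 4 and 5 of Algorithm 4.2. Since $\log n=O(q)$, the cost is as stated. □

## 6. The kernels that admit accurate solutions

To prove impossibility we need a precise model. We use the traditional model of [5, 6], enlarged by special functions.

An *algorithm* is a finite decision tree. Its operands are inputs, finitely many real constants, earlier results, and their negatives. An instruction compares two operands, performs an arithmetic operation, or evaluates a function from a finite library. The library may contain any real analytic functions of one variable, each defined on an open interval. An undefined operation returns zero.

Each result is multiplied by $1+\delta$, where $\delta$ may be any number in $[-\mathtt u,\mathtt u]$. This model covers the algorithms of [3] and of this paper. It excludes methods that use the bit representation of the data, such as simulated multiple precision.

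A family of $m\times n$ matrices $A(p)$ is *accurately solvable* if, for each $\epsilon>0$, there are $\mathtt u>0$ and an algorithm with input $(p,b)$ that achieves (1.1). The bound must hold for every $p$ for which $A(p)$ has rank $n$, for every $b$, and for all rounding errors.

**LEMMA 6.1.** *Let $A(p)$ be square and analytic on a connected open set, with $\det A\not\equiv0$. Suppose that for each countable set $\Sigma\subset\mathbb R$, the determinant vanishes at a point whose coordinates have distinct absolute values, all outside $\Sigma$. Then the family is not accurately solvable.*

*Proof.* Fix an algorithm. Let $\Sigma$ contain $0$, $1$, and the absolute values of its constants, of the isolated zeros of its library functions, and of the endpoints of their domains. Choose $p$ as in the hypothesis.

Run the algorithm on $(p,e_i)$. Choose each rounding error in $(-\mathtt u/2,\mathtt u/2)$ so that no result equals any $\pm p_j$. Now freeze all results and let the input vary near $p$. Each comparison has a locally constant outcome. The exact value of every other instruction is either identically zero, or continuous and nonzero at $p$. For inputs near $p$, admissible rounding errors therefore reproduce all the frozen results.

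Take nonsingular inputs tending to $p$. With these rounding errors, the outputs for $b=e_1,\dots,e_n$ stay bounded. Meanwhile $\max_i\|A^{-1}e_i\|_2\ge\|A^{-1}\|_2/\sqrt n\to\infty$. So (1.1) fails for every $\epsilon<1/\sqrt n$. □

**LEMMA 6.2.** *Let an analytic function take both signs on a convex open set. Let countably many hyperplanes meet this set, and suppose that the function does not vanish identically on any of the intersections. Then it has a zero outside all the hyperplanes.*

*Proof.* Join two small balls on which the function has opposite signs by an open family of parallel segments, transversal to all the hyperplanes. Each segment contains a zero. The zeros within a given hyperplane form a null set of that hyperplane, so almost every segment avoids all of them. □

An integrable function $f$ with positive integral is a *Pólya frequency function* if $[f(x_i-y_j)]$ is TN for all increasing nodes. Schoenberg [22] proved that these functions are characterized, up to values at jumps, by having a two-sided Laplace transform $1/\Psi(s)$ in a strip about the imaginary axis, where

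$$\Psi(s)=c\,e^{-\gamma s^2+\beta s}\prod_\nu(1+a_\nu s)e^{-a_\nu s}.\tag{6.1}$$

Here $c>0$, $\gamma\ge0$, the numbers $\beta$ and $a_\nu$ are real, and $0<\gamma+\sum a_\nu^2<\infty$. For smooth $f$ define

$$\tau_0=1,\qquad\tau_k(t)=\det\big[(-1)^jf^{(i+j)}(t)\big]_{i,j=0}^{k-1}.$$

**THEOREM 6.3.** *Let $f\not\equiv0$ be real analytic and integrable on $\mathbb R$. The following statements are equivalent.*

(a) *For all $m\ge n$ and $R>0$, the family $[f(x_i-y_j)]$, with increasing nodes $x_i$ and $y_j$ in $(-R,R)$, is accurately solvable.*

(b) *Either $f$ or $-f$ is a Pólya frequency function.*

*Moreover, if $f$ is a Pólya frequency function, then every $\tau_k$ is positive. So there is $\rho=\rho(f,n,R)\in(0,R]$ such that $\tau_k$ is analytic and $|\tau_k(z)/\tau_k(t)-1|\le1/10$ whenever $k\le n$, $t\in[-4R,4R]$ and $|z-t|\le\rho$. With $\tau_1,\dots,\tau_n$ in the library, an RRD with error $\mathtt u\operatorname{poly}(m,q,R/\rho)$ and conditioning $2n^{3/2}$ can be computed in $\operatorname{poly}(m,q,R/\rho)$ operations.*

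*Proof.* **(a) implies (b).** Let $D_k=\det[f(x_i-y_j)]_{i,j\le k}$. Distinct translates of $f$ are linearly independent, as the Fourier transform shows. So the kernel has infinite rank, and any nonsingular matrix of its values can be bordered to a larger nonsingular one.

For $k\ge2$, the function $D_k$ does not vanish identically on any hyperplane $x_i=y_j$. By symmetry it suffices to take $x_1=y_1=0$. If $f(0)\ne0$, we border the matrix $[f(0)]$. If $f(0)=0$, we start from a matrix of order two with $f(x_2)f(-y_2)\ne0$. By analyticity, $D_k$ does not vanish on an open part of the hyperplane either.

Suppose that $D_k$, with $k\ge2$, takes both signs on increasing nodes. By Lemma 6.2 it has a zero with $2k$ distinct coordinates. A common translation of the coordinates preserves this zero. Given a countable set $\Sigma$, all but countably many translations make the absolute values distinct and put them outside $\Sigma$. For large $R$, Lemma 6.1 now contradicts (a). Thus no $D_k$ with $k\ge2$ changes sign.

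Fix $t_1,\dots,t_k$, and take $y_j=js$ and $x_i=is+t_i$. The sum of the absolute values of the off-diagonal entries is integrable in $s$. Along some sequence $s\to\infty$ we therefore have $D_k\to\prod_if(t_i)$. For $k=2$, this shows that $f$ does not change sign, so we may assume $f\ge0$. Choosing all $f(t_i)>0$ then shows that $D_k\ge0$ for every $k$.

**Positivity of $\tau_k$.** Let $f$ be an analytic Pólya frequency function. We write $f=f_1*f_2$, with both factors Pólya frequency functions, $f_1$ analytic and $f_2\in C^k$. If $\gamma>0$ in (6.1), split the Gaussian factor in two. If $\gamma=0$, smoothness forces infinitely many nonzero $a_\nu$. We then let $f_2$ have transform $\prod(1+a_\nu s)^{-1}$ over $k+2$ of them, so that $f_1=\prod(1+a_\nu\,d/dt)f$ is analytic.

By (6.1), the derivatives used below are bounded and integrable. The integral form of the Cauchy–Binet formula gives

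$$\tau_k(x-y)=\int_{z_1<\dots<z_k}\det\big[\partial_x^{i-1}f_1(x-z_j)\big]\,\det\big[\partial_y^{i-1}f_2(z_j-y)\big]\,dz.$$

Both determinants are nonnegative, being limits of minors divided by positive Vandermonde determinants. Neither vanishes identically, because the derivatives involved are linearly independent. The first is analytic in $z$, hence positive almost everywhere. The second is continuous. So $\tau_k>0$, and compactness gives $\rho$.

**(b) implies (a).** We may assume that $f$ is a Pólya frequency function. We apply Theorem 5.3 once in each variable.

Fix $x\in[-2R,2R]$ and consider $\psi_i(y)=f^{(i-1)}(x-y)$. The leading Wronskians of this system are $\tau_k(x-y)$. They can be evaluated with relative error $O(\mathtt uR/\rho)$. The weights are $\rho$-regular, since $1.1^2/0.9^2<3/2$. Theorem 5.3(a), with nodes $y_1,\dots,y_n$, therefore computes all the determinants

$$\det\big[f^{(i-1)}(x-y_{l+j})\big]_{i,j=1}^k\tag{6.2}$$

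with relative error $\delta=\mathtt u\operatorname{poly}(n,q,R/\rho)$. They are positive by (5.4). They are also the consecutive Wronskians, at $x$, of the basis $\varphi_j(x)=f(x-y_j)$.

It remains to check regularity in $x$, uniformly in the $y_j$. By (5.4), each determinant (6.2) is an integral of a product of at most $n^2$ positive factors, over a domain independent of $x$. Each factor is $\rho$-regular as a function of $x$. By Schwarz's lemma, a complex change of at most $\rho/(6n^2)$ in $x$ changes the product by a relative amount at most $e^{1/12}-1<1/10$. The same bound then holds for the integral.

So the weights of $(\varphi_j)$ are $\rho/(6n^2)$-regular, and Theorem 5.3(b) applies. It gives the stated cost and error. The error tends to zero with $\mathtt u$, which proves (a). □

Pólya frequency functions have a Laplace transform in a strip, so Theorem 6.3 excludes $1/(1+t^2)$. It includes the Gaussian convolved with any finite number of one-sided exponential densities.

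The same obstruction shows that a sign condition is needed in Theorem 5.3, and that Theorem 4.3 does not extend to scattered points in higher dimensions.

**COROLLARY 6.4.** *Neither of the following families is accurately solvable.*

(a) *The square collocation matrices of an analytic basis on an open interval in $(0,\infty)$, if the basis has no common zero and the determinant takes both signs on increasing nodes.*

(b) *The matrices $[e^{-\|x_i-y_j\|_2^2}]_{i,j=1}^2$ with $x_i,y_j\in(-1,1)^2$.*

*Proof.* (a) The row $(\varphi_j(c))_j$ is nonzero, and other such rows complete it to a basis of $\mathbb R^n$. So the determinant does not vanish identically on a hyperplane $x_i=c$. Apply Lemmas 6.2 and 6.1.

(b) The determinant vanishes when $(x_1-x_2)^T(y_1-y_2)=0$. This equation expresses one coordinate as a nonconstant rational function of the other seven, different from each of them and from their negatives. It therefore has solutions of the kind required by Lemma 6.1. □

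Gaussians in several variables remain accessible when the data points and the centers each form a product grid, with arbitrary spacing. The matrix is then a Kronecker product of matrices (1.2), and the Kronecker product of their RRDs is an RRD.

## 7. Conclusions and future work

The RRD approach to least squares does not require product formulas for minors. It applies to Gaussian and exponential fitting on the line, at essentially the usual cost when $W=O(n)$. It also applies to every analytic basis whose consecutive Wronskians are positive and accurately computable. Among analytic integrable translation kernels, total nonnegativity up to sign decides whether accurate solution is possible in the traditional rounding model.

Several limits remain. The error constants are worst-case polynomials that we have not tried to optimize, and we report no numerical experiments. The general algorithm costs more than $O(mn^2)$. For an arbitrary analytic Pólya frequency function we give no lower bound on $\rho(f,n,R)$, so Theorem 6.3 does not by itself give a cost polynomial in $n$. We also do not know whether (1.2) can be factored at a cost that is both cubic in the dimensions and logarithmic in $W$. Finally, our impossibility results let the centers vary independently of the data points. They leave open which positive definite kernels admit accurate interpolation when the two sets coincide.
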